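# Limits of privacy preservation in sampled sparse networks against neighborhood attacks of radius O(log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract** Anonymization methods for social networks change a few edges so that people cannot be recognized from their neighborhoods. We study how many people any such method can protect. The network is obtained from an arbitrary graph with uniformly integrable degrees by keeping each edge independently with a fixed probability $p\in(0,1)$. We prove that, with high probability, one attack works against every release that adds or deletes at most $\delta n$ edges, for a small constant $\delta$. The attack is not computationally efficient. It knows only the victim's unlabeled neighborhood of radius $O(\log\log n)$, and it returns a constant number of candidates. Up to an error $\varepsilon$, it finds at least the fraction of vertices that remain in components larger than a polylogarithmic size however $\varepsilon n$ edges are deleted. The same fraction violates $k$-anonymity at that radius for a large constant $k$. A simple anonymization method gives the converse bound with a smaller polylogarithmic size, and the order of the radius is optimal for bounded degrees. As a consequence, we characterize the subgraph-closed classes whose sparse members can be made $k$-anonymous at such radii, for every fixed $k$, with $o(n)$ changes.

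**Keywords** Privacy · Social network · k-Anonymity · Neighborhood attack · Hyperfiniteness

## 1 Introduction

Zhou and Pei [21] showed that removing names from a social network does not protect a person whose neighborhood is known to an adversary. They proposed adding edges until every neighborhood occurs at least $k$ times. Their method treats radius one, and its low cost is supported by experiments. Larger radii, and methods that both add and delete edges, were left aside. If the publisher may use any method that changes few edges, which people can be protected?

### 1.1 Motivating example

Consider two communities of $n$ people with four friends each. In the first the friendships form a toroidal grid, and in the second they form an expander. A survey records each friendship with a fixed probability close to one.

The first network is easy to protect. Deleting about $2n/b$ edges cuts it into $b\times b$ squares. The recorded squares have a bounded number of shapes, so almost every person has many indistinguishable copies.

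The second network cannot be cut up cheaply. The publisher might still hope to succeed in another way, by rewiring edges or by building decoys that imitate real neighborhoods. We show that every such attempt fails once the adversary sees $C\log\log n$ hops, which here means polylogarithmically many vertices.

### 1.2 Challenges

There are three difficulties.

First, the underlying graph is arbitrary. It may have hubs, short cycles and many symmetries, so the branching-process methods used for random graphs are unavailable.

Second, the publisher acts after seeing the data. The sampled network contains $O(n)$ random bits, while there are $\exp(\Theta(\delta n\log n))$ possible releases. A union bound over releases cannot work.

Third, the adversary's knowledge is no longer accurate. A neighborhood of growing size typically contains many edits, and these may damage almost every path from the victim to its boundary.

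### 1.3 Contributions and organization

Our main result, Theorem 1, bounds from below the number of people who can be narrowed down to a constant-size list in a sampled sparse network, whatever low-distortion method is used. The bound is the fraction of people who cannot be cheaply cut off into small components. Theorem 2 shows that those who can be cut off can also be protected. The two results differ in the polylogarithmic meaning of "small" and in the constants of the edit budgets. Theorem 3 shows that the radius has the right order.

Section 2 gives the model and the theorems, and Sect. 3 reviews related work. The attack is developed in Sect. 4 and the anonymization method in Sect. 5. Section 6 applies both to network families, and Sect. 7 discusses limitations.

## 2 Problem definition

### 2.1 Preliminaries

A *network* is a simple graph on $V=\{1,\dots,n\}$. The *edit distance* is $\operatorname{ed}(X,H)=|E(X)\triangle E(H)|$. The *$r$-neighborhood* $B_r^X(v)$ is the subgraph induced by the vertices within distance $r$ of $v$, rooted at $v$ and taken up to isomorphism. A vertex is *$k$-anonymous at radius $r$* if at least $k$ vertices, itself included, have its $r$-neighborhood. Logarithms are natural.

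Let $\tau(D)\to0$ as $D\to\infty$. A network is *$\tau$-sparse* if, for every integer $D\ge0$,
$$\sum_{v:\ \deg v>D}\deg v\le\tau(D)\,n .$$
This is uniform integrability of the degrees. It covers bounded degrees and power laws with exponent greater than two, and it is preserved by deleting edges.

The *sampled network* $G_p$ keeps each edge of $G$ independently with probability $p$. Some assumption of this kind is needed, because a vertex-transitive expander is perfectly anonymous.

The *robust mass* of $X$ is
$$M_{\varepsilon,s}(X)=\min_{F\subseteq E(X),\ |F|\le\varepsilon n}\ \frac1n\,\bigl|\{v:\text{the component of $v$ in $X-F$ has more than $s$ vertices}\}\bigr| .$$

### 2.2 Neighborhood attacks in social networks

The publisher replaces $X$ by a network $H$, renames the vertices by a permutation $\sigma$, and releases $\sigma(H)$.

An *$(r,K)$-attack* $\mathcal A$ is a randomized rule. It receives the release and the victim's $r$-neighborhood in the original network, and returns at most $K$ vertices. Its *success rate* is
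$$\frac1n\sum_{v\in V}\Pr\bigl[\sigma(v)\in\mathcal A(\sigma(H),B_r^X(v))\bigr].$$
A victim who is on the list can be guessed with probability at least $1/K$.

### 2.3 The limits of anonymization

**Theorem 1 (Attack)** *Fix $\tau$ and $p,\varepsilon\in(0,1)$. There are constants $\delta,C>0$, an integer $K$, and for each $n$ an $(r,K)$-attack with $r=\lceil C\log\log n\rceil$, with the following property. Let $G$ be $\tau$-sparse, let $X=G_p$, and put $M=M_{\varepsilon,(\log n)^C}(X)$. With probability $1-o(1)$, uniformly in $G$, every $H$ with $\operatorname{ed}(X,H)\le\delta n$ satisfies both of the following.*

*(a) For every $\sigma$, the attack has success rate at least $M-\varepsilon$.*

*(b) At least $(M-\varepsilon)n$ vertices of $H$ are not $K$-anonymous at radius $r$.*

The attack knows neither $G$ nor the publisher's method. It uses no vertex labels, so generalizing labels does not help.

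**Theorem 2 (Anonymization)** *Let $X$ be any network, let $\varepsilon\ge0$, and let $s,k$ be positive integers. Put $M'=M_{\varepsilon,s}(X)+ks2^{s^2}/n$. Either by deleting at most $\varepsilon n$ edges, or by adding at most $(k-1)\varepsilon n$ edges, as the publisher prefers, one obtains $H$ such that:*

*(a) all but $M'n$ vertices are $k$-anonymous at every radius;*

*(b) for uniformly random $\sigma$, every attack with lists of size $K$, at any radius, has success rate at most $M'+K/k$.*

For $s\le(\log n)^{1/3}$ and $k\le n^{0.99}$, the extra term in $M'$ is $o(1)$.

**Theorem 3 (Radius)** *Fix $\Delta\ge2$. If $X$ has maximum degree at most $\Delta$ and $r\le\log\log n/(4\log\Delta)$, then every $(r,K)$-attack has success rate at most $Kn^{-1+o(1)}$ against every release.*

*Proof* A neighborhood has at most $\Delta^{r+1}\le\Delta(\log n)^{1/4}$ vertices, so there are $n^{o(1)}$ isomorphism types. Victims of one type give the attack the same input. In expectation, at most $K$ of them are found. □

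Theorem 1 is proved in Sect. 4, and Theorem 2 in Sect. 5.

## 3 Related work

Backstrom et al. [2] and Narayanan and Shmatikov [17] demonstrated structural re-identification. Hay et al. [12] analyzed it for iterated degree signatures. Zhou and Pei [21] introduced the neighborhood model used here. The $k$-automorphism method of Zou et al. [22] and the $k$-isomorphism method of Cheng et al. [6] protect against all structural knowledge. The construction in Theorem 2 is an elementary version of their idea. Our contribution is the lower bound.

Romanini et al. [20] studied the uniqueness of neighborhoods in network models, and asked how far a network is from being anonymous. De Jong et al. [7] formulated full, partial and budgeted anonymization and compared heuristics. Theorem 1(b) is an asymptotic bound for the budgeted problem, at larger $k$ and radius than their experiments use.

For unedited random graphs, Bollobás [4] distinguished vertices by the sizes of their distance spheres, and Lemma 1 adapts this idea. Gaudio et al. [11] and Johnston et al. [13] proved uniqueness results for small neighborhoods. Anastos et al. [1] combined expansion and anticoncentration to label arbitrary randomly perturbed graphs. These results do not allow a subsequent adversarial edit. O'Donnell et al. [19] proved robust asymmetry of random graphs, which concerns permutations of the whole graph. Ganassali and Massoulié [10] aligned sparse Erdős–Rényi graphs under random noise by comparing local trees. We know of no earlier result that combines an arbitrary sparse base graph, a linear number of adversarial edits and knowledge of one small neighborhood.

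Cheap cutting into bounded components is called hyperfiniteness; see Elek [8]. Newman and Sohler [18] showed that bounded-degree hyperfinite graphs are approximately determined by local statistics, and Fichtenberger et al. [9] gave private testers for them.

We borrow three further tools:

- Small entropy increments make the random walks from adjacent vertices similar [3,14].
- Exponential weights turn slow growth into almost invariant distributions, a standard device in the theory of amenability.
- Correlated rounding [15] turns such distributions into a partition.

The resampling in Sect. 4.3 is a finite-radius analogue of the relatively independent joinings used in [8].

## 4 An attack method

The proof has four steps. We first show that two distant places in a sampled network can look alike only along few routes. This yields a polylogarithmic shortlist for most victims who cannot be cut off. We then show that uncertainty remaining within the shortlist can itself be used to cut the network. A minimax argument turns these facts into an attack.

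Choose an integer $\Delta\ge2$ with $\tau(\Delta)\le\varepsilon/4$, and set
$$h=\Bigl(\frac{\varepsilon^2}{76\Delta}\Bigr)^2,\qquad \beta=\Bigl(\frac{h^2}{6\log\Delta}\Bigr)^2,\qquad t=\Bigl\lceil\frac{2\log\log n}{h}\Bigr\rceil .$$
Then $\beta\le h\le1/4$, $3\beta\le\varepsilon/4$ and $e^{ht}\ge(\log n)^2$. We will choose a large integer $R$ and then a small $\delta$, both independent of $n$ and $G$. Throughout, $n$ is large in terms of these constants.

A vertex is *light* in a network if its degree there is at most $\Delta$. The *light part* of a network is the spanning subgraph formed by the edges with two light ends. Let $Y$ be the light part of $X$, and let $d$ denote distance in $Y$. A ball of radius $j$ in a light part has at most $\Delta^{j+1}$ vertices.

### 4.1 Neighborhood fingerprints

Write $x\approx y$ if $B_R^X(x)=B_R^X(y)$. Put $w=\lceil R^{2/3}\rceil$. Call $x$ *thick* if, for some $j\le R$, at least $\Delta^{2w}$ vertices $z$ have $d(x,z)=j$.

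**Lemma 1 (Fingerprints)** *Let $R$ be large, and fix vertices $x_1,y_1,\dots,x_m,y_m$. With probability at most $\exp(-mR^{4/3}/4)$, the following holds for all $i$:*
$$x_i\text{ is thick},\quad x_i\approx y_i,\quad d\bigl(x_i,\{x_1,\dots,x_{i-1},y_1,\dots,y_i\}\bigr)>2R. \tag{1}$$

*Proof* Let $U_0(x)=\{x\}$. Obtain $U_{j+1}(x)$ by adding to $U_j(x)$ all $X$-neighbors of its light vertices. The light vertices of $U_j(x)$ are exactly the light vertices within $Y$-distance $j$ of $x$.

Let $f_j(x)$ count the edges of $X$ that meet $U_j(x)$. For $j<R$, this number is determined by $B_R^X(x)$.

To *explore* $x$, reveal at step $j=0,\dots,R-1$ the status of all edges of $G$ that meet $U_j(x)$. The set $U_j(x)$ is known before that step. Explore $y_1,x_1,y_2,x_2,\dots$ in this order.

For each $i$, fix a radius $j_i\le R$ that is to witness the thickness of $x_i$. There are at most $R^m$ choices, and necessarily $j_i\ge2w$. Consider one of the $w$ steps $j\in[j_i-w,j_i-1]$ in the exploration of $x_i$.

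Spheres in $Y$ grow by a factor of at most $\Delta$. So, on our event, at least $\Delta^w$ edges of $Y$ join spheres $j$ and $j+1$ around $x_i$. Their ends are light, lie outside $U_{j-1}(x_i)$, and are at $Y$-distance more than $R$ from every previously explored root. These edges are therefore first revealed at this step.

Given the past, the number of newly revealed edges that belong to $X$ is binomial with success probability $p$. The equation $f_j(x_i)=f_j(y_i)$ prescribes its value $a$ in terms of the past, and our event requires $a\ge\Delta^w$.

There is a constant $c_p$ such that $\Pr[\operatorname{Bin}(N,p)=a]\le c_p/\sqrt N$ for $N\ge1$, and this probability is zero unless $N\ge a$. Each of the $mw$ steps thus has conditional probability at most $c_p\Delta^{-w/2}$. The total probability is at most
$$\bigl(R\,c_p^w\,\Delta^{-w^2/2}\bigr)^m\le\exp(-mR^{4/3}/4)$$
for large $R$. □

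For a spanning subgraph $Y^\circ$ of $Y$, define the *pair graph* $\Pi$. Its vertices are the pairs $(x,y)$ with $x\approx y$ and $d(x,y)>2R$. Two pairs $(x,y)$ and $(x',y')$ are adjacent if $xx'$ and $yy'$ are edges of $Y^\circ$. For a pair $a$, let $\operatorname{Reach}(a)$ be the set of first coordinates of pairs within $\Pi$-distance $t$ of $a$.

**Lemma 2 (Slow growth of look-alikes)** *For large $R$, with probability $1-o(1)$, one can obtain $Y^\circ$ by deleting at most $\beta n$ edges from $Y$ so that*
$$|\operatorname{Reach}(a)|\le e^{ht}\quad\text{for every vertex $a$ of }\Pi. \tag{2}$$

*Proof* Start with $W=V$. While $W$ contains a vertex $x$ that is not thick, let $b_j$ be the size of the radius-$j$ ball around $x$ in $Y[W]$. For large $R$,
$$b_R\le(R+1)\Delta^{2w}<\bigl(1+\beta/(2\Delta)\bigr)^R .$$
Hence some $j<R$ has $b_{j+1}-b_j\le\beta b_j/(2\Delta)$. Delete the at most $\beta b_j/2$ edges from this ball to the rest of $W$, and remove the ball from $W$. Altogether this deletes at most $\beta n/2$ edges.

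Also delete all edges at vertices of $G$-degree greater than $R$. For large $R$ there are at most $\tau(R)n\le\beta n/2$ of these. Call the result $Y^\circ$. Each of its components either has at most $\Delta^{R+1}$ vertices or consists of thick vertices.

Suppose that (2) fails at $a=(x,y)$. Then the $Y^\circ$-component of $x$ consists of thick vertices. Put
$$\ell=\Bigl\lfloor\frac{ht}{4\log\Delta}\Bigr\rfloor,\qquad g=\Bigl\lfloor\frac{\ell}{15R}\Bigr\rfloor,\qquad N=\lceil\log n\rceil .$$
We select $g$ pairs in each of $N$ rounds, so that the resulting sequence satisfies (1).

In a round, let $S$ consist of $x$ and all coordinates selected so far. The number of vertices within $Y$-distance $\ell+2R$ of $S$ is at most
$$3tN\Delta^{\ell+2R+1}\le3tN\Delta^{2R+1}e^{ht/4}<e^{ht}.$$
So some $z\in\operatorname{Reach}(a)$ has $d(z,S)>\ell+2R$. Take a path in $\Pi$ of length at most $t$ from $a$ to a pair with first coordinate $z$. For each multiple of $5R$ in $[0,\ell]$, pick a pair on this path whose first coordinate has that $Y$-distance from $z$. These first coordinates are at least $5R$ apart, and more than $2R$ from $S$.

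Draw an arrow from one picked pair to another if the second coordinate of the former is within $Y$-distance $2R$ of the first coordinate of the latter. There are no loops, and every out-degree is at most one. The underlying graph is therefore 3-colorable, so it has an independent set of size $g$. Select these pairs, in their order along the path.

We now count the possible sequences using only $G$. There are at most $n^2$ choices for $a$. In each round there are at most $(R+1)^{2t}$ choices for the path, because its edges join vertices of $G$-degree at most $R$. There are at most $2^{t+1}$ choices for the selected positions. By Lemma 1, the probability that (2) fails is at most
$$n^2\Bigl[(R+1)^{2t}\,2^{t+1}\exp(-gR^{4/3}/4)\Bigr]^N .$$
For large $n$ we have $g\ge ht/(100R\log\Delta)$. Choose $R$ so that also
$$\frac{hR^{1/3}}{400\log\Delta}\ge2\log(R+1)+3 .$$
The bound is then at most $n^2e^{-tN}=o(1)$. □

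From now on, fix $X$ and $Y^\circ$ satisfying Lemma 2. The randomness of $X$ is not used again.

**Lemma 3 (Smoothing)** *Each vertex $a=(x,y)$ of $\Pi$ can be given a probability distribution $\nu_a$, supported within $Y$-distance $t$ of $x$, so that $\|\nu_a-\nu_b\|_1\le10h$ whenever $a$ and $b$ are adjacent.*

*Proof* For $z\in\operatorname{Reach}(a)$, put $\psi_a(z)=e^{-2hj}$, where $j$ is the $\Pi$-distance from $a$ to the nearest pair with first coordinate $z$. Put $\psi_a(z)=0$ otherwise. Then $\|\psi_a\|_1\ge1$.

For adjacent $a$ and $b$ these distances differ by at most one. By (2),
$$\|\psi_a-\psi_b\|_1\le(e^{2h}-1)\|\psi_a\|_1+2e^{ht}e^{-2ht}\le5h\|\psi_a\|_1 .$$
Take $\nu_a=\psi_a/\|\psi_a\|_1$. Then $\|\nu_a-\nu_b\|_1\le2\|\psi_a-\psi_b\|_1/\|\psi_a\|_1\le10h$. □

### 4.2 A polylogarithmic shortlist

Call $H$ *admissible* if $\operatorname{ed}(X,H)\le2\delta n$. A vertex $v$ is *clean* for $H$ if no end of a pair in $E(X)\triangle E(H)$ lies within $X$-distance $R$ of $v$. In that case $B_R^H(v)=B_R^X(v)$.

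For every $D$, the closed $X$-neighborhood of a set $S$ has at most $(D+1)|S|+\tau(D)n$ vertices. It is therefore an arbitrarily small fraction of $V$ when $|S|/n$ is small enough. Applying this $R$ times, we choose $\delta$ so that every admissible $H$ has at most $\beta n/\Delta$ vertices that are not clean.

Let $J=J(H)$ be the light part of $H$. Let $Z=Z(H)$ consist of the edges of $Y^\circ$ with two clean ends. The graphs $Y$ and $J$ agree on clean vertices, so
$$Z\subseteq Y\cap J,\qquad |E(Y)\setminus E(Z)|\le2\beta n,\qquad |E(J)\setminus E(Z)|\le2\beta n. \tag{3}$$

The *lazy walk* on a graph of maximum degree at most $\Delta$ crosses each incident edge with probability $1/(2\Delta)$, and otherwise stays in place. We write $\operatorname{Ent}$ for entropy and $\operatorname{KL}$ for relative entropy. Let $\mathbf P_v$ be the law of the whole $t$-step lazy walk on $J$ from $v$.

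Call $v$ *fast* in $H$ if there is a spanning subgraph of $Z$ on which the $t$-step lazy walk from $v$, with law $\mathbf Q_v$, satisfies
$$\operatorname{Ent}(\text{endpoint})\ge4ht,\qquad \operatorname{KL}(\mathbf Q_v\,\|\,\mathbf P_v)\le\sqrt\beta\,t. \tag{4}$$

**Lemma 4 (Shortlist)** *Put $r_0=t+R+1$. For a rooted graph $T$, let $L(T)$ be the set of vertices $v$ that are fast in some admissible $H$ with $B_{r_0}^H(v)=T$. Then $|L(T)|\le\Delta^{5t}$.*

*Proof* Suppose not, and put $m=\lceil e^{ht}\rceil$. Since $m\Delta^{2t+2R+1}\le\Delta^{5t}$, we can choose $v_1,\dots,v_m\in L(T)$ at mutual $Y$-distances greater than $2t+2R$. Fix witnessing networks $H_i$, witnessing subgraphs, and rooted isomorphisms $\phi_i$ from $T$ onto the neighborhood of $v_i$ in $H_i$. Each $v_i$ is clean for $H_i$, because its walk has positive entropy and so $v_i$ meets an edge of $Z(H_i)$.

The graph $T$ determines the $t$-step lazy walk on the light part from its root. It also determines the $R$-neighborhood of each vertex that this walk can visit. Pulled back to $T$, the laws $\mathbf P_{v_i}$ thus become a single law $\mathbf P$. Write $\mathbf Q_i$ for the pullback of $\mathbf Q_{v_i}$.

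Let $\gamma$ be a walk with positive probability under both $\mathbf Q_i$ and $\mathbf Q_j$, where $i\ne j$. Its images under $\phi_i$ and $\phi_j$ move along edges of $Y^\circ$ through vertices that are clean for $H_i$ and $H_j$ respectively. Corresponding vertices therefore satisfy $\approx$, and they stay more than $2R$ apart. After pauses are removed, the two images form a walk in $\Pi$ from $(v_i,v_j)$. Hence $\phi_i\gamma$ ends in
$$E_i=\bigcup_{j\ne i}\operatorname{Reach}(v_i,v_j),\qquad\text{where } |E_i|\le2e^{2ht}.$$

Let $\Gamma_i$ be the set of walks in the support of $\mathbf Q_i$ whose image under $\phi_i$ ends outside $E_i$. These sets are disjoint, so $\mathbf P(\Gamma_i)\le1/m$ for some $i$. Put $\alpha=\mathbf Q_i(\Gamma_i)$. The first condition in (4) gives
$$4ht\le\log2+\log(2e^{2ht})+\alpha(t+1)\log\Delta ,$$
so $\alpha\ge h/\log\Delta$. By the data processing inequality,
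$$\operatorname{KL}(\mathbf Q_i\,\|\,\mathbf P)\ge\alpha\log m-\log2\ge\frac{h^2t}{\log\Delta}-\log2>\sqrt\beta\,t .$$
This contradicts (4). □

### 4.3 From the shortlist to a constant-size list

A *decoder* is a randomized rule that maps a rooted graph to a list of vertices. Put
$$j_*=\lceil\Delta/\beta\rceil,\qquad r_1=r_0+j_*,\qquad r_2=r_1+\lceil6t\beta^{-2}\log\Delta\rceil,\qquad K_0=\Delta^{2R+\lceil1/\beta\rceil}.$$

**Lemma 5 (Location)** *Let $H$ have any distribution on the admissible networks, and let $v$ be an independent uniform vertex. Some decoder with lists of size at most $K_0$, given $B_{r_2}^H(v)$, lists $v$ with probability at least $M_{\varepsilon,\Delta^{t+1}}(X)-\varepsilon/2$.*

*Proof* For each $H$ we will assign to every vertex $x$ a distribution $\mu_x$ on $V\cup\{*\}$. Its support in $V$ will lie within $Y$-distance $t$ of $x$. Adjacent vertices will receive nearly equal distributions on average, and the mass on $*$ will record successful decoding.

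**Step 1: splitting the vertices.** For $0\le j\le j_*$, consider the vertices within $Z$-distance $j$ of a fast vertex. The sets of $Z$-edges leaving these vertex sets are disjoint. So one of the vertex sets, which we call $A=A(H)$, is left by at most $\beta n$ edges of $Z$. Delete these edges from $Z$ to obtain $Z'$. By (3), $Z'$ misses at most $3\beta n$ edges of each of $Y$ and $J$.

**Step 2: vertices outside $A$.** Fix $H$. Let $Q$ be the transition matrix of the lazy walk on $Z'$. Let $Q_x^i$ be its distribution after $i$ steps from $x$, and let $\mathbf Q_x$ be its $t$-step path law.

Suppose that $x$ meets $c_x$ edges of $J$ that are not in $Z'$. The one-step laws on $Z'$ and $J$ then have relative entropy at most $\log(1+c_x/\Delta)\le c_x/\Delta$. Since $Q$ is symmetric, the chain rule gives
$$\sum_x\operatorname{KL}(\mathbf Q_x\,\|\,\mathbf P_x)\le t\sum_x c_x/\Delta\le3\beta nt .$$
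At most $3\sqrt\beta\,n$ vertices therefore violate the second condition in (4). No vertex outside $A$ is fast, so
$$\sum_{x\notin A}\operatorname{Ent}(Q_x^t)\le4htn+3\sqrt\beta\,n(t+1)\log\Delta\le5htn .$$

The walk on $Z'$ never crosses between $A$ and its complement. Hence some $i<t$ satisfies
$$5hn\ \ge\sum_{x\notin A}\bigl[\operatorname{Ent}(Q_x^{i+1})-\operatorname{Ent}(Q_x^i)\bigr]=\sum_{x\notin A}\sum_{x'}Q(x,x')\operatorname{KL}(Q_{x'}^i\,\|\,Q_x^{i+1}).$$
Put $\mu_x=Q_x^i$ for $x\notin A$. For an edge $xx'$ of $Z'-A$, Pinsker's inequality gives
$$\|\mu_x-\mu_{x'}\|_1^2\le4\operatorname{KL}(Q_x^i\,\|\,Q_x^{i+1})+4\operatorname{KL}(Q_{x'}^i\,\|\,Q_x^{i+1}).$$
We have $Q(x,x)\ge1/2$ and $Q(x,x')=1/(2\Delta)$. The sum of the left side over ordered edges is thus at most $8\Delta\cdot5hn$. By Cauchy–Schwarz,
$$\sum_{xx'\in E(Z'-A)}\|\mu_x-\mu_{x'}\|_1\le4\Delta\sqrt h\,n. \tag{5}$$

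**Step 3: a radius at which the posterior is stable.** Let $\mathsf A$ be the event $v\in A(H)$. If it has probability zero, Steps 3–5 are vacuous. Otherwise write $T_j=B_j^H(v)$, and set
$$q_j(y\mid T)=\Pr[v=y\mid T_j=T,\ \mathsf A],\qquad e_j=\Pr[\mathsf A]\cdot\operatorname{Ent}(v\mid T_j,\mathsf A).$$
Where the condition has probability zero, define $q_j$ arbitrarily.

On $\mathsf A$, some fast vertex lies within distance $j_*$ of $v$ in both $J$ and $Y$. The graph $T_{r_1}$ determines at most $\Delta^{j_*+1}$ possibilities for the $r_0$-neighborhood of that vertex. By Lemma 4, it confines $v$ to a set of at most $\Delta^{5t+2j_*+2}\le\Delta^{6t}$ vertices. So $e_{r_1}\le6t\log\Delta$.

The sequence $e_j$ is nonnegative and nonincreasing. Fix $j\in[r_1,r_2)$ with $e_j-e_{j+1}\le\beta^2$. This difference is the expectation, on $\mathsf A$, of the relative entropy between the two posteriors. Pinsker's inequality and Cauchy–Schwarz give
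$$\mathbb E\Bigl[\mathbf 1_{\mathsf A}\,\bigl\|q_{j+1}(\cdot\mid T_{j+1})-q_j(\cdot\mid T_j)\bigr\|_1\Bigr]\le\sqrt2\,\beta. \tag{6}$$

**Step 4: coupling the posteriors of adjacent vertices.** An *arc* is a triple $(H,x,x')$ with $xx'\in E(J(H))$. Its *weight* is $\Pr[H]/n$, and its *type* is $\kappa=(\kappa_1,\kappa_2)=(B_j^H(x),B_j^H(x'))$. All arcs together have weight at most $\Delta$. An arc is *good* if it is an edge of $Z'(H)$ inside $A(H)$.

Let $m_\kappa(y)$ be the weight of the good arcs of type $\kappa$ with first vertex $y$. Let $m'_\kappa(y)$ be the weight of all arcs $(H,y,y')$ of type $\kappa$ with $y\in A(H)$. By Step 1,
$$\sum_\kappa\|m'_\kappa-m_\kappa\|_1\le6\beta .$$

The number of arcs of type $\kappa$ leaving $v$ is a function $n_\kappa(T_{j+1})$, and $\sum_\kappa n_\kappa\le\Delta$. Therefore
$$m'_\kappa(y)=\mathbb E\bigl[\mathbf 1_{\mathsf A}\,n_\kappa(T_{j+1})\,q_{j+1}(y\mid T_{j+1})\bigr].$$
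Moreover, $n_\kappa(T_{j+1})>0$ implies $T_j=\kappa_1$. Applying (6) to $m'_\kappa$ and then passing to $m_\kappa$, we obtain
$$\sum_\kappa\Bigl\|\,m_\kappa-\|m_\kappa\|_1\,q_j(\cdot\mid\kappa_1)\Bigr\|_1\le\sqrt2\,\Delta\beta+12\beta\le8\Delta\beta. \tag{7}$$

Given a good arc $(H,x,x')$, draw a *partner* $(H',y,y')$ among the good arcs of the same type, with probability proportional to weight. By (7), the $\ell_1$-distance between the law of $y$ and $q_j(\cdot\mid B_j^H(x))$, summed with weights over all good arcs, is at most $8\Delta\beta$. Reversing arcs preserves goodness and weight, so the same bound holds for $y'$ and $x'$.

The edges $xx'$ and $yy'$ both lie in $Y^\circ$. Their ends are clean for $H$ and $H'$ respectively, and the types agree. Hence $x\approx y$ and $x'\approx y'$.

**Step 5: vertices inside $A$.** Say that an arc and its partner *straddle* an integer $\rho$ if exactly one of $d(x,y)$ and $d(x',y')$ exceeds $\rho$. These distances are both infinite or differ by at most two, so at most two integers are straddled. We can therefore fix $\rho$ with $2R\le\rho<2R+\lceil1/\beta\rceil$ for which the expected weight of straddling arcs is at most $2\Delta\beta$.

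For $x,y\in V$, define a distribution $\tilde\nu_{x,y}$ as follows:

- if $d(x,y)\le\rho$, it is the point mass at $*$;
- if $d(x,y)>\rho$ and $x\approx y$, it is $\nu_{(x,y)}$ from Lemma 3;
- otherwise, it is the point mass at $x$.

For $x\in A(H)$, put
$$\mu_x=\sum_y q_j\bigl(y\mid B_j^H(x)\bigr)\,\tilde\nu_{x,y}.$$

Suppose that a good arc and its partner do not straddle $\rho$. Either $\tilde\nu_{x,y}$ and $\tilde\nu_{x',y'}$ are both the point mass at $*$, or $(x,y)$ and $(x',y')$ are adjacent in $\Pi$. In both cases the two distributions are within $10h$.

By Step 4, the weighted sum of $\|\mu_x-\mu_{x'}\|_1$ over good arcs is at most
$$2\cdot8\Delta\beta+2\cdot2\Delta\beta+10\Delta h\le30\Delta h .$$
Each edge gives two arcs, so
$$\mathbb E\sum_{xx'\in E(Z'[A])}\|\mu_x-\mu_{x'}\|_1\le15\Delta h\,n. \tag{8}$$

**Step 6: rounding.** Draw an infinite sequence of independent uniform points $(z,u)$ in $(V\cup\{*\})\times[0,1]$. Label each $x$ with the first coordinate of the first point satisfying $u<\mu_x(z)$. The label of $x$ has law $\mu_x$. The labels of $x$ and $x'$ differ with probability at most $\|\mu_x-\mu_{x'}\|_1$.

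Let $F$ consist of the edges of $X$ outside $Z'$, together with the edges of $Z'$ whose ends have different labels. There are at most $(\tau(\Delta)+3\beta)n\le\varepsilon n/2$ edges of the first kind. By (5) and (8), the expected number of the second kind is at most $19\Delta\sqrt h\,n=\varepsilon^2n/4$. So $|F|\le\varepsilon n$ with probability at least $1-\varepsilon/2$.

A component of $X-F$ with label $z\ne*$ lies within $Y$-distance $t$ of $z$, and has at most $\Delta^{t+1}$ vertices. The expected fraction of vertices labeled $*$ is therefore at least $M_{\varepsilon,\Delta^{t+1}}(X)-\varepsilon/2$.

By the definition of $\mu_x$, this fraction equals
$$\Pr[\mathsf A\text{ and }d(v,y)\le\rho],\qquad\text{where } y\sim q_j(\cdot\mid T_j).$$
The decoder extracts $T_j$ from its input, draws this $y$, and returns the $Y$-ball of radius $\rho$ around $y$. The ball has at most $K_0$ vertices. □

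### 4.4 Attacking a released network

*Proof of Theorem 1* For any network $X'$, consider the following finite zero-sum game. One player chooses $H'$ with $\operatorname{ed}(X',H')\le2\delta n$. The other chooses a map from rooted graphs with at most $n$ vertices to lists of at most $K_0$ vertices. The payoff to the second player is the fraction of vertices $v$ that are listed on input $B_{r_2}^{H'}(v)$.

Let $\operatorname{val}(X')$ be the value of this game. It does not change when vertices are renamed. By the minimax theorem, $X'$ has a randomized decoder that achieves $\operatorname{val}(X')$ against every $H'$. By Lemmas 2 and 5, with probability $1-o(1)$,
$$\operatorname{val}(X)\ge M_{\varepsilon,\Delta^{t+1}}(X)-\varepsilon/2 .$$
Choose $C$ so that $r_2\le C\log\log n$ and $\Delta^{t+1}\le(\log n)^C$ for large $n$. Then $\operatorname{val}(X)\ge M-\varepsilon/2$. Put $K=\lceil2K_0/\varepsilon\rceil$.

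> **Algorithm 1** Re-identifying a victim.
>
> **Input:** a released network $H^*$ and the victim's $r$-neighborhood.
>
> 1. Among the networks $X'$ with $\operatorname{ed}(X',H^*)\le\delta n$, take the first that maximizes $\operatorname{val}(X')$.
> 2. Apply an optimal decoder for $X'$ to the victim's $r_2$-neighborhood.
> 3. Return the resulting list.

For (a), let $H^*=\sigma(H)$. The network $\sigma(X)$ is a candidate in line 1, so $\operatorname{val}(X')\ge\operatorname{val}(X)$. Also $\operatorname{ed}(X',\sigma(X))\le2\delta n$, so $\sigma(X)$ is a legal move in the game for $X'$. The victim's neighborhood is the neighborhood of $\sigma(v)$ in $\sigma(X)$. The success rate is thus at least $\operatorname{val}(X')\ge M-\varepsilon/2$.

For (b), apply an optimal decoder for $X$ to the neighborhoods of $H$. It finds at least $(M-\varepsilon/2)n$ vertices in expectation. Vertices with the same $r$-neighborhood give it the same input, so each such class contributes at most $K_0$. Classes of size at least $K$ contribute at most $K_0n/K\le\varepsilon n/2$ in total. At least $(M-\varepsilon)n$ vertices must therefore lie in smaller classes. □

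## 5 An anonymization method

The method cuts the network and then matches identical pieces.

*Proof of Theorem 2* Let $F$ attain $M_{\varepsilon,s}(X)$. The components of $X-F$ with at most $s$ vertices have at most $2^{s^2}$ isomorphism types. Arrange them in groups of $k$ isomorphic components. Fewer than $k$ components of each type are left over.

Let $\pi$ permute the components in each group cyclically through consistent isomorphisms, and let it fix all other vertices. Then $\pi$ is an automorphism of $X-F$, and $\pi^k$ is the identity. All but $M'n$ vertices have orbits of size $k$.

Take either $H=X-F$ or $H=\bigcup_{i<k}\pi^i(X)$. The second choice adds at most $(k-1)|F|$ edges. In both cases $\pi$ is an automorphism of $H$, which proves (a).

For (b), the permutations $\sigma\pi^i$ are all uniform and give the same release. If $v$ has an orbit of size $k$, then
$$\Pr[\sigma(v)\text{ is listed}]=\frac1k\sum_{i<k}\Pr[\sigma(\pi^iv)\text{ is listed}]\le\frac Kk,$$
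where the list is the one produced for the victim $v$. □

## 6 Evaluation on network families

### 6.1 Expanders and random networks

Let $G$ have maximum degree $\Delta$, and suppose that every set $S$ of at most $n/2$ vertices is left by at least $c|S|$ edges. With high probability, $G_p$ misses at most $(1-p)\Delta n$ edges of $G$. Counting the edges of $G$ that leave small components gives
$$M_{\varepsilon,s}(G_p)\ge1-\frac{2(\varepsilon+(1-p)\Delta)}{c}\qquad(s\le n/2).$$
For small $\varepsilon$ and $p$ near one, Theorem 1 therefore finds nearly all victims. Theorem 3 shows that radius $o(\log\log n)$ finds almost none with constant-size lists.

For Erdős–Rényi networks, the bounds of Theorems 1 and 2 meet.

**Corollary 1 (Random networks)** *Fix $\lambda>1$, let $\zeta>0$ solve $\zeta=1-e^{-\lambda\zeta}$, and let $X\sim G(n,\lambda/n)$. For every $\eta>0$ there are $\delta,C,K$ and a $(\lceil C\log\log n\rceil,K)$-attack that, with high probability, has success rate at least $\zeta-\eta$ against every release within $\delta n$ edits. Conversely, random renaming alone holds every attack with constant-size lists to $\zeta+o(1)$, with high probability.*

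*Proof* We can write $X=G_{1/2}$ with $G\sim G(n,2\lambda/n)$. With high probability $\sum_v\deg_G(v)^2\le c_\lambda n$. Then $G$ is $\tau$-sparse for $\tau(D)=c_\lambda/(D+1)$.

We use the stability of the giant component [5]: for every $\eta>0$ there is $\varepsilon>0$ such that, with high probability, deleting any $\varepsilon n$ edges of $X$ leaves a component with at least $(\zeta-\eta/2)n$ vertices. Apply Theorem 1 with such an $\varepsilon\le\eta/2$.

For the converse, take $s=k=\lfloor(\log n)^{1/3}\rfloor$. The fraction of vertices in components larger than $s$ tends to $\zeta$ in probability. Apply Theorem 2 with $\varepsilon=0$. □

### 6.2 Subgraph-closed classes

The next result makes no assumption of randomness. Let $\mathcal C$ be a class of graphs closed under isomorphism and under deleting vertices and edges.

Call $\mathcal C$ *log-fragmentable* if the following holds for all $\Delta$ and $\varepsilon>0$. Every sufficiently large $n$-vertex member of maximum degree at most $\Delta$ can be cut into components of at most $\log n$ vertices by deleting at most $\varepsilon n$ edges. Planar graphs form such a class [16]. A class containing arbitrarily large expanders of a fixed degree and expansion does not.

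A *sparse sequence* in $\mathcal C$ is a sequence of members with $n\to\infty$ that are $\tau$-sparse for a common $\tau$.

**Corollary 2 (Anonymizable classes)** *The following are equivalent.*

*(i) $\mathcal C$ is log-fragmentable.*

*(ii) For every sparse sequence in $\mathcal C$ and every fixed $k$, adding $o(n)$ edges can make every vertex $k$-anonymous at every radius.*

*(iii) For every sparse sequence in $\mathcal C$ and all fixed $k$ and $C$, changing $o(n)$ edges can make all but $o(n)$ vertices $k$-anonymous at radius $\lceil C\log\log n\rceil$.*

*Proof* (i)⇒(ii). Fix $\varepsilon$, and choose $\Delta$ with $\tau(\Delta)\le\varepsilon$. Delete the edges at vertices of degree greater than $\Delta$. Apply (i), and apply it again to each sufficiently large component. At most $3\varepsilon n$ deletions leave components of size at most $(\log n)^{1/3}$.

Group the components as in Sect. 5. Let $U$ consist of the leftover components and one full group, so that $k\le|U|\le n^{o(1)}$. Delete the edges inside $U$ as well. On $U$, let $\pi$ have cycles of length $k$, except for one cycle with length in $[k,2k)$. Elsewhere define $\pi$ as before.

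All orbits now have size at least $k$, and $\pi$ has order less than $2k^2$. The union of the images of the original graph under the powers of $\pi$ adds at most $(6k^2\varepsilon+o(1))n$ edges. Since $\varepsilon$ is arbitrary, (ii) follows.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Fix $\Delta\ge1$ and $\varepsilon\in(0,1)$. Take $\delta,C,K$ from Theorem 1 for graphs of maximum degree at most $\Delta$, with $p=1-\varepsilon/\Delta$. Let $G\in\mathcal C$ be a large graph of this kind. Some outcome $X$ of $G_p$ misses at most $\varepsilon n$ edges and satisfies Theorem 1. It also lies in $\mathcal C$.

For all large $n$, there is an $H$ within $\delta n$ edits of $X$ in which at most $\varepsilon n$ vertices are not $K$-anonymous at radius $\lceil C\log\log n\rceil$. Otherwise the exceptions would form a sparse sequence contradicting (iii). Theorem 1(b) gives $M_{\varepsilon,(\log n)^C}(X)\le2\varepsilon$.

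Deleting also the edges in the remaining large components, we cut $G$ into components of size at most $(\log n)^C$ with at most $(2+\Delta)\varepsilon n$ deletions. Repeat this once inside each sufficiently large component. At most $2(2+\Delta)\varepsilon n$ deletions leave components of size at most $(C\log\log n)^C\le\log n$. Since $\varepsilon$ is arbitrary, (i) follows. □

## 7 Discussion and conclusions

In a sampled sparse network, a method with sufficiently small distortion can hide from constant-size lists essentially only those people whom it could have cut off into small components. A neighborhood of radius $O(\log\log n)$ exposes the others. For subgraph-closed classes, and with $k$ ranging over all constants, cheap anonymity at that radius is possible exactly when cheap anonymity at every radius is. In that setting, allowing deletions as well as additions does not enlarge the family of anonymizable classes.

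The results have four limitations.

- They are asymptotic, and the constants are far too large for practical use.
- Algorithm 1 uses exhaustive search. It rules out information-theoretic protection, but not protection based on computational hardness.
- The list size $K$ depends on $\tau$, $p$ and $\varepsilon$. We do not prove the corresponding lower bound for 2-anonymity.
- For a single network, the attack and the anonymization method leave a gap between component sizes $(\log n)^{1/3}$ and $(\log n)^C$. The gap disappears for the families in Sect. 6.
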